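# A Short Proof of the Strong Universal Consistency of Radial Basis Function Nets Trained by Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper we give a short, self-contained proof of the theorem of Krzyżak, Linder, and Lugosi that least squares radial basis function (RBF) networks are universally consistent. After truncation of the response, the squared error of any net is a signed mixture of indicators of sets defined by two quadratic inequalities. These sets do not depend on the size of the net, so one elementary bound handles all nets at once. No covering numbers, contraction principle, or concentration theorems are used. The proof gives almost sure convergence under a growth condition weaker than the one originally required for convergence in probability.**

## I. Introduction

Radial basis function networks are known to be universal approximators (see Park and Sandberg [14]). Their basic statistical property was established by Krzyżak, Linder, and Lugosi [11, Theorem 2]: if all parameters are fitted by least squares and the net grows slowly enough, then the estimate is consistent for every distribution with a square integrable response. A textbook account is given by Györfi *et al.* [7, Ch. 17]. Rates of convergence for penalized versions were obtained by Krzyżak and Linder [10] and by Lei *et al.* [12]. Our purpose is to prove the consistency theorem by simpler means.

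An RBF net with $k$ nodes is a function on $\mathbb R^d$ of the form

$$f(x)=\sum_{i=1}^k w_iK([x-c_i]^tA_i[x-c_i])+w_0 \tag{1}$$

with $w_i\in\mathbb R$, $c_i\in\mathbb R^d$, and positive definite matrices $A_i$. (Nothing below changes if semidefinite matrices are admitted.) Throughout, the kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing and left-continuous, and

$$0<\kappa=\int_{\mathbb R}K(v^2)\,dv<\infty. \tag{2}$$

The estimation problem is as follows. Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with $\boldsymbol EY^2<\infty$. Write $\mu$ for the distribution of $X$ and put $m(x)=\boldsymbol E(Y|X=x)$. Given a sequence $D_n$ of independent copies $Z_j=(X_j,Y_j)$, $j\le n$, of $(X,Y)$, the true and empirical errors of a function $f$ are

$$J(f)=\boldsymbol E|f(X)-Y|^2,\qquad J_n(f)=\frac1n\sum_{j=1}^n|f(X_j)-Y_j|^2 .$$

If $f$ depends on $D_n$, the expectation is conditional on $D_n$. With $J^*=J(m)$ we have

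$$J(f)-J^*=\int|f-m|^2\,d\mu. \tag{3}$$

Estimates $f_n$ are *strongly universally consistent* if $J(f_n)\to J^*$ almost surely (a.s.) for every such distribution.

The simplest proofs we know in the literature, those of [11] and [7], estimate covering numbers. They bound the VC dimension of the subgraphs of single nodes and convert it into a covering number by a theorem of Haussler. They then carry the covers through multiplication by weights, summation over nodes, and squaring, and finally apply Pollard's uniform deviation inequality. One could instead use Rademacher averages [2], but that route needs a contraction principle and a concentration inequality in addition to a bound for single nodes.

We avoid measuring the size of the class of nets. The squared error is a quadratic form in the nodes and the response, so each of its terms involves only *two* factors, however large $k$ is. By monotonicity, each node is a mixture of indicators of ellipsoids, and the truncated response is a mixture of indicators of halfspaces. It therefore suffices to compare frequencies with probabilities for intersections of two such sets, and this can be done directly.

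The individual devices have precedents. Expanding the square under an $\ell_1$ constraint is familiar for finite dictionaries from Juditsky and Nemirovski [9] and Greenshtein and Ritov [6]. Integrating a uniform deviation over level sets is a known device (see, e.g., Caragea *et al.* [3, Appendix A]). That the size of the weights can matter more than their number was shown by Bartlett [1]. Our truncation step is a shortened form of that of Lugosi and Zeger [13], and our denseness proof adapts the duality method of Cybenko [5] and Hornik [8]. Our contribution is to combine these devices so that the covering number argument disappears. Beyond elementary analysis and probability, we use only the strong law of large numbers and the fact that a finite signed measure on $\mathbb R^d$ with vanishing Fourier transform is zero.

In Section II we prove that the nets are dense in $L_2(\mu)$. Section III contains the consistency theorem, and Section IV its consequence for classification. The one probability inequality we need is proved in the Appendix.

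## II. Approximation

In view of (3), we need nets close to $m$ in $L_2(\mu)$. The idea is that a thin, wide node, moved along a line with oscillating weights, produces a plane wave.

*Theorem 1:* For every probability measure $\mu$ on $\mathbb R^d$, the nets (1), with $k$ arbitrary, are dense in $L_2(\mu)$.

*Proof:* The nets form a linear space of bounded functions, so it suffices to show that any $h\in L_2(\mu)$ orthogonal to all of them is zero. Fix $u\in\mathbb R^d$, $u\neq0$. For $\eta>0$ let $A=\eta^{-2}uu^t+\eta I$ and $c(s)=su/|u|^2$, and define

$$\begin{aligned}\varphi_\eta(x)&=\frac1\eta\int_{\mathbb R}K([x-c(s)]^tA[x-c(s)])\,e^{\mathrm is}\,ds\\&=e^{\mathrm iu^tx}\int_{\mathbb R}K\big(v^2+\eta|x-c(u^tx+\eta v)|^2\big)\,e^{\mathrm i\eta v}\,dv,\end{aligned}$$

where we substituted $s=u^tx+\eta v$. The last integrand has modulus at most $K(v^2)$. As $\eta\to0$ it tends to $K(v^2)$ for almost every $v$, since $K$ has at most countably many discontinuities. Thus $|\varphi_\eta|\le\kappa$ and $\varphi_\eta(x)\to\kappa e^{\mathrm iu^tx}$ for every $x$.

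The same bound justifies Fubini's theorem, so orthogonality gives $\int\varphi_\eta h\,d\mu=0$. By dominated convergence and $\kappa>0$,

$$\int e^{\mathrm iu^tx}h(x)\,\mu(dx)=0 .$$

This also holds for $u=0$, because constants are nets. Hence the measure $h\,d\mu$ is zero. □

## III. Regression Estimation

Let $\mathcal F_n$ be the class of nets (1) with at most $k_n$ nodes and $\sum_{i}w_i^2\le b_n$, the sum including $w_0$. Since the minimum of $J_n$ over $\mathcal F_n$ need not be attained, we allow any estimate $f_n\in\mathcal F_n$ with

$$J_n(f_n)\le\inf_{f\in\mathcal F_n}J_n(f)+\epsilon_n,\qquad \epsilon_n\to0. \tag{4}$$

Exact minimizers correspond to $\epsilon_n=0$.

*Theorem 2:* Let $K$ be nonincreasing and left-continuous and satisfy (2). If $k_n,b_n\to\infty$ and

$$\frac{k_n^2b_n^2\log n}{n}\to0, \tag{5}$$

then $J(f_n)\to J^*$ a.s. for every distribution of $(X,Y)$ with $\boldsymbol EY^2<\infty$.

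*Remark 1:* This contains both the weak and the strong assertion of [11, Theorem 2].

1) The growth condition there is $a_n\log a_n/n\to0$, where $a_n=k_n^3b_n^2$. It implies (5), since separating the cases $a_n\le\sqrt n$ and $a_n>\sqrt n$ gives $a_n\log n\le\max\{\sqrt n\log n,\ 2a_n\log a_n\}$. The further condition imposed there for almost sure convergence is not needed.

2) The kernel there is bounded, decreasing, left-continuous, and integrable, hence nonnegative. Whether integrability refers to $K$ on $[0,\infty)$ or to $K(|x|^2)$ on $\mathbb R^d$, it gives $\kappa<\infty$, because for $v\ge1$ both $K(v)$ and $v^{d-1}K(v^2)$ dominate $K(v^2)$.

3) If $\kappa=0$, then every net is constant Lebesgue almost everywhere and universal consistency is impossible. In [11] this case is excluded through the hypothesis $\int K\ne0$ of the approximation theorem.

*Proof of Theorem 2:* We show that $J_n(f_n)$ is asymptotically at most $J^*$, and then that $J(f_n)$ is asymptotically at most $J_n(f_n)$.

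*Approximation Error:* A fixed net $f$ belongs to $\mathcal F_n$ for all large $n$. By (4) and the strong law, $\limsup_n J_n(f_n)\le\lim_n J_n(f)=J(f)$ a.s. By Theorem 1 and (3), there is a sequence of nets whose errors tend to $J^*$. Therefore

$$\limsup_{n\to\infty}J_n(f_n)\le J^*\quad\text{a.s.} \tag{6}$$

*Reduction to Two Quadratic Inequalities:* Regard all functions as functions of $z=(x,y)\in\mathbb R^{d+1}$. Let $\nu$ be the distribution of $(X,Y)$ and $\nu_n$ the empirical distribution of $Z_1,\dots,Z_n$. Denote the norms of $L_2(\nu)$ and $L_2(\nu_n)$ by $\|\cdot\|$ and $\|\cdot\|_n$. Let $\mathcal Q$ be the space of polynomials in $z$ of degree at most two, and let $N=(d+2)(d+3)/2$ be its dimension. Put

$$\mathcal C=\big\{\{p\ge0\}\cap\{q\ge0\}:p,q\in\mathcal Q\big\},\qquad\Delta_n=\sup_{C\in\mathcal C}|\nu(C)-\nu_n(C)| .$$

The following is proved in the Appendix.

*Lemma 1:* $\Delta_n=O(\sqrt{\log n/n})$ a.s.

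Let $\mathcal H$ consist of the functions $h:\mathbb R^{d+1}\to[0,1]$ for which each set $\{h\ge s\}$, $0<s\le1$, has the form $\{q\ge0\}$ with $q\in\mathcal Q$. For $g,h\in\mathcal H$,

$$g(z)h(z)=\int_0^1\!\!\int_0^1I_{\{g\ge s\}\cap\{h\ge t\}}(z)\,ds\,dt,$$

so $|\int gh\,d(\nu-\nu_n)|\le\Delta_n$ by Fubini's theorem. Consequently, every finite sum $F=\sum_i\alpha_ih_i$ with $h_i\in\mathcal H$ satisfies

$$\|F\|^2-\|F\|_n^2=\sum_{i,j}\alpha_i\alpha_j\int h_ih_j\,d(\nu-\nu_n)\le\Big(\sum_i|\alpha_i|\Big)^2\Delta_n. \tag{7}$$

*Estimation Error, $Y$ Truncated:* Fix $T>0$. Let $y_T=\max\{-T,\min\{y,T\}\}$ and $M=\max\{1,K(0)\}$. The class $\mathcal H$ contains:

1) the constant $1$;

2) the function $\tau=(y_T+T)/(2T)$, since $\{\tau\ge s\}=\{y-(2s-1)T\ge0\}$;

3) each scaled node $h_i=K([x-c_i]^tA_i[x-c_i])/M$. Indeed, $K$ is nonincreasing and left-continuous and tends to zero, so $\{r:K(r)\ge Ms\}$ is empty or an interval $[0,\rho]$. Accordingly, take $q=-1$ or $q=\rho-[x-c_i]^tA_i[x-c_i]$.

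For $f\in\mathcal F_n$ we have

$$f-y_T=\sum_{i\ge1}Mw_ih_i+(w_0+T)\cdot1-2T\tau,$$

and $\sum_{i\ge0}|w_i|\le B_n=\sqrt{(k_n+1)b_n}$ by the Cauchy–Schwarz inequality. Taking square roots in (7) therefore gives, simultaneously for all $f\in\mathcal F_n$,

$$\|f-y_T\|\le\|f-y_T\|_n+\delta_n,\qquad\delta_n=(MB_n+3T)\sqrt{\Delta_n}. \tag{8}$$

By (5), $B_n^4\log n/n\to0$, so $\delta_n\to0$ a.s. by Lemma 1.

*Estimation Error, $Y$ Unbounded:* By (8) and two applications of the triangle inequality,

$$\begin{aligned}\sqrt{J(f_n)}=\|f_n-y\|&\le\|f_n-y_T\|_n+\delta_n+\|y-y_T\|\\&\le\sqrt{J_n(f_n)}+\|y-y_T\|_n+\delta_n+\|y-y_T\| .\end{aligned}$$

The strong law gives $\|y-y_T\|_n\to\|y-y_T\|$ a.s. Together with (6), this yields

$$\limsup_{n\to\infty}\sqrt{J(f_n)}\le\sqrt{J^*}+2\|y-y_T\|\quad\text{a.s.}$$

Let $T\to\infty$ through the integers. The last term tends to zero because $\boldsymbol EY^2<\infty$. Since $J(f_n)\ge J^*$, the theorem follows. □

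*Remark 2:* Only two properties of $\mathcal F_n$ were used: each fixed net eventually belongs to it, and its members satisfy $\sum_i|w_i|\le B_n$ with $B_n^4\log n/n\to0$. Hence least squares under this weight constraint alone, with $B_n\to\infty$, is strongly universally consistent with no limit on the number of nodes.

## IV. Classification

Suppose that $Y\in\{-1,1\}$, and let $L(g)=\boldsymbol P\{g(X)\ne Y|D_n\}$ be the error probability of a classifier $g$. Let $g_n$ and $g^*$ be the signs of $f_n$ and $m$, the sign of zero being $-1$. At the point $x$, a classifier $g$ errs with probability $(1-g(x)m(x))/2$, so $L^*=L(g^*)$ is the Bayes risk. Wherever $g_n\ne g^*$ we have $|m|\le|f_n-m|$. Thus, by (3),

$$L(g_n)-L^*=\int_{\{g_n\ne g^*\}}|m|\,d\mu\le\int|f_n-m|\,d\mu\le\sqrt{J(f_n)-J^*}.$$

This standard inequality, used in the same way in [11], shows that $g_n$ is strongly universally consistent under the conditions of Theorem 2.

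## V. Conclusions

We have derived the consistency of least squares RBF nets from inequality (7), which reduces nets of every size to one fixed class of sets. The argument also removes a factor $k_n$ from the growth condition of [11] and makes separate conditions for weak and strong consistency unnecessary. It relies on the loss being quadratic. It does not address the separate results of [11] on minimizing the empirical error probability, where a bound on the output weights places no restriction on the classifier.

## Appendix
## Proof of Lemma 1

We give in full a counting argument as in Cover [4], followed by the symmetrization of Vapnik and Chervonenkis [15].

*Counting:* Let $V$ be a vector space of real functions of dimension at most $r$. We claim that, for any points $z_1,\dots,z_n$, the pattern $(I_{\{q(z_j)\ge0\}})_{j\le n}$ takes at most $(n+1)^r$ values as $q$ ranges over $V$.

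Use induction on $n$, the case $n=0$ being trivial. If all of $V$ vanishes at $z_n$, this point creates no new patterns. Otherwise $V'=\{q\in V:q(z_n)=0\}$ has dimension at most $r-1$. A pattern on $z_1,\dots,z_{n-1}$ that extends to $z_n$ in both ways is realized by some $p,q$ with $p(z_n)\ge0>q(z_n)$. It is then also realized by the convex combination of $p$ and $q$ that lies in $V'$. The number of patterns is therefore at most $n^r+n^{r-1}\le(n+1)^r$, as claimed.

In particular, $\mathcal C$ produces at most $(2n+1)^{2N}$ patterns on any $2n$ points.

*Symmetrization:* Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put $\xi_j(C)=I_C(Z_j)-I_C(Z_j')$. Then $n(\nu_n(C)-\nu(C))=\boldsymbol E(\sum_j\xi_j(C)|D_n)$. Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, independent of both samples. For $\epsilon>0$,

$$\boldsymbol Ee^{\epsilon n\Delta_n}\le\boldsymbol E\sup_{C\in\mathcal C}e^{\epsilon|\sum_j\xi_j(C)|}=\boldsymbol E\sup_{C\in\mathcal C}e^{\epsilon|\sum_j\sigma_j\xi_j(C)|}\le2(2n+1)^{2N}e^{n\epsilon^2/2}.$$

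The first step is Jensen's inequality. The second holds because exchanging $Z_j$ and $Z_j'$ preserves the joint distribution and changes the sign of $\xi_j$. For the third, condition on both samples and bound the supremum by the sum over the at most $(2n+1)^{2N}$ distinct vectors $(\xi_j(C))_{j\le n}\in\{-1,0,1\}^n$. Since $e^{|a|}\le e^a+e^{-a}$, each term has expectation at most $2(\cosh\epsilon)^n\le2e^{n\epsilon^2/2}$.

Markov's inequality now gives

$$\boldsymbol P\{\Delta_n>\epsilon\}\le2(2n+1)^{2N}e^{-n\epsilon^2/2}.$$

For $\epsilon^2=4(N+1)\log n/n$ the right-hand side is $O(n^{-2})$, and the Borel–Cantelli lemma proves the assertion.

*Measurability:* Given $q\in\mathcal Q$, rounding the coefficients of $q+(1+|z|^2)/l$ finely enough gives $q_l\in\mathcal Q$ with rational coefficients and $q\le q_l\le q+2(1+|z|^2)/l$. Then $I_{\{q_l\ge0\}}\to I_{\{q\ge0\}}$ pointwise as $l\to\infty$. All the suprema above may thus be taken over a countable subclass of $\mathcal C$, and so are measurable. □
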